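# Sharp Complexity Gains of Single-Task RL with a Curriculum

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard reinforcement learning (RL) task can sometimes be solved without exploration bonuses by passing through a sequence of similar tasks. Li, Zhai, Ma and Levine (2023) proved this for entropy-regularized tabular MDPs with $S$ states, when the initial distribution covers every state and adjacent rewards differ by $O(S^{-2})$. We show that adjacent rewards may differ by $\alpha(1-\gamma)$, up to a logarithmic factor, where $\alpha$ is the temperature and $\gamma$ the discount factor. One batch of episodes per task then suffices. The result holds for any initial distribution and for general policy classes, under a stability condition that is weaker than covering every state. Its bounds do not involve $S$. Lower bounds against all algorithms show that the spacing is optimal up to logarithmic factors and that stability cannot be dropped. We also give a task on which the theorem yields an exponential gain over every learner that has no curriculum.

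## 1 Introduction

When rewards are sparse, an agent may need exponentially many episodes to see any learning signal. A curriculum avoids this by supplying tasks $0,1,\dots,K$ that begin with an easy problem and end with the problem of interest. The policy learned on each task gathers the data for the next.

Li et al. (2023) analyzed this idea through their algorithm ROLLIN. Their main theorem learns the last task with about $KS$ stochastic policy gradient (PG) steps of $S^3$ samples each. It requires adjacent tasks to be $O(S^{-2})$ apart, and its proof takes the initial distribution to be uniform. The learner can therefore reach every state without the curriculum, and the gain is measured against an upper bound for one algorithm. This leaves a basic question:

> *How far apart can adjacent tasks be, if the curriculum alone must guide the learner through a state space too large to cover?*

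We show that the answer is $\alpha(1-\gamma)$, up to logarithmic factors. Our algorithm, REROLL, runs a slightly randomized copy of the last learned policy and reweights the resulting episodes to choose the next one. There are two difficulties. First, at this spacing the optimal log-probability of a single action can change by nearly a constant, so a step-by-step comparison of adjacent tasks loses a factor exponential in the horizon. Second, a learned policy makes rare mistakes, which can grow from task to task.

We prove three things.

1. **An upper bound** (Theorem 4.2). Under a stability condition, one update per task suffices at spacing $\widetilde\Theta(\alpha(1-\gamma))$. The policy class need not contain any optimal policy exactly.
2. **Lower bounds** (Theorem 4.5). The spacing is optimal up to logarithms, and so is the cost of reaching accuracy $\varepsilon$ in the basic case of the theorem. Without stability, no spacing is small enough.
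3. **An exponential gain** (Theorem 4.6) over all algorithms without a curriculum, from a single start state.

In the tabular setting of Li et al., at their accuracy $\varepsilon\asymp1/S$, the dependence on $S$ and $K$ compares as follows, ignoring logarithms.

| | Spacing | Initial suboptimality | Updates | Total episodes |
|---|---|---|---|---|
| Li et al. (2023) | $S^{-2}$ | $S^{-2}$ | $KS$ | $KS^4$ |
| Theorem 4.2 | $1$ | $S^{-1}$ | $K$ | $KS^2$ |
| Proposition 4.4 | $1$ | $S^{-1}$ | $K$ | $KS+S^2$ |

Our updates differ from vanilla PG. In Theorem 4.2 each update maximizes an empirical objective over the policy class, so the theorem bounds samples and optimization calls. Proposition 4.4 needs no such oracle.

## 2 Related Work

**Policy gradient methods.** Li et al. build on the stochastic PG analysis of Ding et al. (2021). Recent tabular bounds (Labbi et al., 2026) still depend on the smallest initial probability of a state. When every state can be sampled, natural PG is already polynomial without a curriculum (Cen et al., 2022; Lan, 2023). The main content of our result therefore lies in large state spaces that the initial distribution does not cover.

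**Curricula and continuation.** The closest recent work is that of van der Laan and Kallus (2025), who follow soft-optimal $Q$-functions along a temperature path without Bellman completeness. They work offline with a convex class whose supremum norm is controlled by the $L^2$ norm of the data, and their admissible step shrinks with the constant in that inequality. Their updates are regressions, and their conditions and ours are not comparable in general. We need no exploratory data or uniform approximation, and our step depends on the class only logarithmically. Other analyses assume a guide policy with coverage (Uchendu et al., 2023), diverse tasks with Bellman completeness (Xu et al., 2024), or small approximation error at every iteration (Parashar et al., 2025). Foster et al. (2025) learn log-linear optimal policies over a finite horizon using resets and active exploration.

**Importance weighting.** Policy search by likelihood ratios goes back at least to Peshkin and Shelton (2002). Clipping, and the one-sided bias it creates, appear in Ionides (2008) and Bottou et al. (2013). Passing through overlapping distributions is the idea of annealed importance sampling (Neal, 2001). Fast rates from regularization are known from Tiapkin et al. (2023) and Zhao et al. (2024). We use all of these ideas. Our hard trees follow the standard hidden-leaf construction (Kearns et al., 2002).

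## 3 Preliminaries

All tasks share a countable state space, $A\ge2$ actions, a transition kernel $P$, an arbitrary initial distribution $\rho$, a discount $\gamma\in(0,1)$ and a temperature $\alpha\in(0,1]$. Write $H=1/(1-\gamma)$. Task $k\in\{0,\dots,K\}$, with $K\ge1$, gives rewards in $[0,1]$ with mean $r_k(s,a)$.

An *episode* $z=(s_t,a_t,R_t)_{t<\tau}$ starts from $\rho$ and stops after each action with probability $1-\gamma$. Its law under a policy $\pi$ is $\mathbb P^\pi$, and we write $\pi(z)=\prod_{t<\tau}\pi(a_t|s_t)$. The last state has law $d^\pi$, the discounted state visitation distribution. The regularized return is
$$V_k^\pi=\mathbb E^\pi\sum_{t<\tau}\big(R_t-\alpha\log\pi(a_t|s_t)\big).$$

The optimal policy and value functions satisfy (Nachum et al., 2017)
$$Q_k^\star=r_k+\gamma PV_k^\star,\qquad V_k^\star(s)=\alpha\log\sum_ae^{Q_k^\star(s,a)/\alpha},\qquad \alpha\log\pi_k^\star=Q_k^\star-V_k^\star.\tag{1}$$
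The soft Bellman operator is a $\gamma$-contraction, so
$$\|V_k^\star-V_j^\star\|_\infty\le\|Q_k^\star-Q_j^\star\|_\infty\le H\|r_k-r_j\|_\infty.\tag{2}$$
Let $d_k=d^{\pi_k^\star}$ and $\operatorname{gap}_k(\pi)=V_k^{\pi_k^\star}-V_k^\pi$. A policy is *$\varepsilon$-optimal* if its gap is at most $\varepsilon$. Lemma 26 of Mei et al. (2020) and the chain rule give
$$\operatorname{gap}_k(\pi)=\alpha H\,\mathbb E_{s\sim d^\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_k^\star(\cdot|s)\big)=\alpha\,\mathrm{KL}\big(\mathbb P^\pi\|\mathbb P^{\pi_k^\star}\big).\tag{3}$$

The learner has a policy class $\Pi_k$ for each task, compact in the metric $\|\log\pi-\log\pi'\|_\infty$. For some $D\ge1$ and all $u\in(0,1]$, each class has a $u$-cover of size at most $(e/u)^D$. A finite class has $D\le1+\log|\Pi_k|$. A softmax class with $d$ bounded parameters and Lipschitz logits has $D=\widetilde O(d)$.

Throughout, $c,C>0$ are absolute constants, and $\widetilde O$ hides logarithmic factors.

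### 3.1 Assumptions

Fix a working accuracy $\varepsilon_0\le1$, a final accuracy $\varepsilon\le\varepsilon_0$ and an integer $m\ge0$. The basic case is $m=0$. Choose an integer $T$ such that
$$T\ge H\log\frac{200M}{\varepsilon},\quad\text{where }M=T\big(1+\alpha\log(AT)\big),\tag{4}$$
and put $\eta=1/(AT^2)$ and $N=220(AT)^m$. Then $T\ge5H$ and $M\ge2\alpha$. Unless stated otherwise $T$ is the least such integer, so $T,M=\widetilde O(H)$.

**Assumption 3.1 (Spacing and initialization).** The spacing $\Delta=\max_k\|r_k-r_{k-1}\|_\infty$ is at most $\alpha/(4T)$, and an $\varepsilon_0$-optimal policy $\pi_0\in\Pi_0$ for task $0$ is given.

For rewards that are $L_r$-Lipschitz in a context $\omega$, as in Li et al., $\Delta\le L_r\max_k\|\omega_k-\omega_{k-1}\|_2$.

For a given task $k$, let $h_\pi(s)$ be the total variation distance between $\pi(\cdot|s)$ and $\pi_k^\star(\cdot|s)$. Call $s$ a *fault* of $\pi$ if $h_\pi(s)>\eta$.

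**Definition 3.2 (Stability).** Task $k$ is *$\varepsilon'$-stable* if the following hold with $\xi=\varepsilon'/(200M)$.

- (i) $\Pi_k$ contains an $\alpha\xi$-optimal policy.
- (ii) For every $\varepsilon'$-optimal $\pi\in\Pi_k$, an episode of $\pi_k^\star$ makes more than $m$ visits to faults of $\pi$ with probability at most $\xi$.

**Assumption 3.3.** Every task is $\varepsilon_0$-stable, and task $K$ is $\varepsilon'$-stable for all $\varepsilon'\in[\varepsilon,\varepsilon_0]$.

By Lemma A.1 and Markov's inequality, the probability in (ii) is always at most $4H\varepsilon'/(\alpha\eta^2)$. Stability asks for a polynomial factor more than this automatic bound. Proposition 4.3 gives four sufficient conditions, the first of which is the full-support assumption of Li et al.

### 3.2 Prior Analysis of ROLLIN

Theorem 4.3 of Li et al. assumes that the spacing and the initial gap are $O(S^{-2})$. For accuracy and failure probability of order $1/S$, it uses about $KS$ iterations with batches of size $S^3$. The suppressed constants involve $e^{H/\alpha}$ and the smallest optimal action probability. The roll-in distribution is built from the exact optimal policy of the preceding task. Our analysis rolls in only with learned policies and hides no exponential constants.

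## 4 Theoretical Analysis

We describe the algorithm, state the results and outline the proof. Full proofs are in the appendices.

### 4.1 REROLL

For an episode $z$ collected by a policy $b$, define
$$W_\pi=\frac{\pi(z)}{b(z)},\qquad Y=\sum_{t<\tau}R_t-\alpha\log b(z),\qquad \varphi(w)=w\,(Y+\alpha-\alpha\log w).$$
The *clipped score* of a candidate policy $\pi$ is
$$\ell_\pi(z)=\varphi\big(\min\{W_\pi,N\}\big)\,\mathbf 1\{\tau\le T\}.$$

Let $K'=K+\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ and fix $\delta\in(0,1)$. The batch size $n(\varepsilon')$ is the least integer $n$ with
$$n\ge\frac{CNM^2\iota}{\alpha\varepsilon'},\qquad \iota=D\log(enT)+\log\frac{2K'}{\delta}.\tag{5}$$

> **Algorithm 1: REROLL**
>
> UPDATE$(\pi,k,\varepsilon')$: set $b(a|s)=(1-1/T)\pi(a|s)+1/(AT)$. Collect $n(\varepsilon')$ episodes $z_i$ of $b$ on task $k$. Return a maximizer of $\sum_i\ell_{\pi'}(z_i)$ over $\pi'\in\Pi_k$.
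>
> 1. Set $\pi\leftarrow\pi_0$.
> 2. For $k=1,\dots,K$, set $\pi\leftarrow$ UPDATE$(\pi,k,\varepsilon_0)$.
> 3. For $\varepsilon'=\varepsilon_0/2,\varepsilon_0/4,\dots$, while $\varepsilon'>\varepsilon$, set $\pi\leftarrow$ UPDATE$(\pi,K,\varepsilon')$.
> 4. Output $\pi$.

Every episode starts from $\rho$. The algorithm uses no bonuses or resets.

### 4.2 Main Results

**Theorem 4.1 (One update).** *Let $\varepsilon'\ge\varepsilon$. Let tasks $j,k$, possibly equal, be $\varepsilon'$-stable, with $\|r_k-r_j\|_\infty\le\alpha/(4T)$. If $\pi\in\Pi_j$ is $\varepsilon'$-optimal for task $j$, then UPDATE$(\pi,k,\varepsilon')$ is $\varepsilon'/2$-optimal for task $k$ with probability at least $1-\delta/K'$.*

The guarantee improves across the update, so errors do not accumulate along the curriculum.

**Theorem 4.2 (Main result: total complexity of REROLL).** *Under Assumptions 3.1 and 3.3, with probability at least $1-\delta$, Algorithm 1 finds an $\varepsilon_0$-optimal policy for every task and an $\varepsilon$-optimal policy for task $K$. It makes at most $K+\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ updates and uses*
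$$\widetilde O\left(\frac{(AT)^m\,T^2D}{\alpha}\Big(\frac K{\varepsilon_0}+\frac1\varepsilon\Big)\right)$$
*episodes. For $m=0$ this is $\widetilde O\big(\frac{D}{\alpha(1-\gamma)^2}(\frac K{\varepsilon_0}+\frac1\varepsilon)\big)$.*

Each condition below allows $1/\varepsilon_0=\kappa\cdot\mathrm{poly}(A,T,1/\alpha)$.

**Proposition 4.3 (Sufficient conditions).** *Part (ii) of Definition 3.2 holds with $m=0$ for all $\varepsilon'\le c\alpha\eta^2/\kappa$ in either of these cases:*

- *(a) $\rho(s)\ge1/\kappa$ for all $s$, and $\Pi_k$ is arbitrary.*
- *(b) $\pi_k^\star$ and all members of $\Pi_k$ have the form $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$, with $\|\phi\|_2\le1$ and $\mathbb E_{s\sim d_k}\mathrm{Cov}_{a\sim\pi_k^\star}(\phi(s,a))\succeq I/\kappa$.*

*It holds for all $\varepsilon'\le c\alpha^2\eta^4/(\kappa H^2M)$ in either of these cases:*

- *(c) $m=0$, and $\mathbb E_{d_k}h_\pi^4\le\kappa(\mathbb E_{d_k}h_\pi^2)^2$ for all $\pi\in\Pi_k$.*
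- *(d) $m=1$, $\Pi_k$ is arbitrary, and $\sum_a\pi_k^\star(a|s)P(s'|s,a)\le\kappa\,d_k(s')$ for all $s,s'$.*

To recover the setting of Li et al., take $\rho$ uniform and let $\Pi_k$ be the softmax tables with entries in $[0,H/\alpha]$, adding $\pi_0$ to $\Pi_0$. These classes contain the optimal policies and have $D=\widetilde O(SA)$. Case (a) gives $\widetilde O(KS^2+S/\varepsilon)$ episodes, times a polynomial in $A,H,1/\alpha$. For large $S$, the spacing and initialization that they assume imply Assumption 3.1.

In that special case the oracle is unnecessary. The next statement applies the known local quadratic convergence of soft policy iteration (Cen et al., 2022).

**Proposition 4.4 (Tabular case without an oracle).** *Let $\rho$ be uniform on $S$ states, $\Delta\le\alpha/(2H^2)$ and $\operatorname{gap}_0(\pi_0)\le\alpha/(2HS)$. Then $K+\widetilde O(1)$ sampled soft policy iteration steps find an $\varepsilon$-optimal policy for task $K$ with probability $1-\delta$, using $\widetilde O\big(SA(KH^4/\alpha^2+H^3/(\alpha\varepsilon))\big)$ episodes.*

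The lower bounds apply to any algorithm that knows the classes and $\pi_0$, and that chooses tasks and actions adaptively. All instances have $A=2$, $m=0$ and $\pi_k^\star\in\Pi_k$.

**Theorem 4.5 (Lower bounds).**

- *(a) **Spacing.** Let $p\le H/8$ be a positive integer. There is a family with $K=1$, $D=p$ and $\varepsilon_0=\varepsilon=\alpha$ that satisfies both assumptions, except that $\Delta=8p\,\alpha(1-\gamma)$. Finding an $\alpha$-optimal policy with probability $1/2$ requires $2^{p-1}-1$ episodes.*
- *(b) **Stability.** For every $p$ there is a family satisfying both assumptions with $H,1/\alpha,D,K\le\mathrm{poly}(p)$, an optimal $\pi_0$, and $\varepsilon_0=2^{-p}/\mathrm{poly}(p)$. Finding even an $\alpha$-optimal policy with probability $1/2$ requires $2^{p-1}-1$ episodes. This remains true however finely the curriculum is subdivided.*
- *(c) **Accuracy.** For $\gamma\ge1/2$, any integer $D$ and all small enough $\varepsilon$, there is a family satisfying both assumptions with $K=1$ and $\varepsilon_0=32\varepsilon$. Finding an $\varepsilon$-optimal policy with probability above $4/5$ requires $cH^2D/(\alpha\varepsilon)$ episodes.*

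Thus a spacing logarithmically below $\alpha(1-\gamma)$ gives polynomial complexity, while a spacing superlogarithmically above it does not. Part (b) shows that Theorem 4.2 becomes false if condition (ii) is deleted, since one could then take $\varepsilon_0=\alpha$.

### 4.3 Proof Sketch

**Sketch for Theorem 4.1.** Clipping can only lower a score, so no policy is overestimated in expectation. It is enough that $b$ covers the optimal policy of the new task. Factor the likelihood ratio as
$$\frac{\pi_k^\star(z)}{b(z)}=\frac{\pi_k^\star(z)}{\pi_j^\star(z)}\cdot\frac{\pi_j^\star(z)}{b(z)}.$$
An action that changes the first factor also moves the expected value of the bounded function $V_k^\star-V_j^\star$. This cannot happen often, and a supermartingale shows that the first factor rarely exceeds $e$ (Lemma A.2). The second factor is at most $e^3(AT)^m$ on episodes of length at most $T$ with at most $m$ faults. Stability makes the remaining episodes cost only a fraction of $\varepsilon'$. Finally, (3) bounds the variance of score differences by the gap, which gives the rate $1/\varepsilon'$.

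**Sketch for Theorem 4.2.** Apply Theorem 4.1 along the curriculum, and then repeatedly on the last task.

### 4.4 Example: Finding a Hidden Leaf

**Theorem 4.6 (Exponential gain).** *For every $p$ there is a family of deterministic target tasks with one start state, two actions and $H=1/\alpha=8p$, with the following properties. Given only the target, every algorithm needs $2^{p-1}-1$ episodes to find an $\alpha$-optimal policy with probability $1/2$. Each target also has a curriculum satisfying Assumptions 3.1 and 3.3 on which REROLL needs only $\mathrm{poly}(p)$ episodes.*

The target rewards one hidden leaf of a binary tree. The helpful curriculum moves the reward from the root toward that leaf. Theorem 4.5(b) uses the same target, but raises the reward in place. Both curricula can have arbitrarily small spacing, so closeness of adjacent tasks cannot by itself explain the benefit of a curriculum.

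## 5 Discussion and Future Work

For stable curricula and general policy classes, the admissible spacing is $\alpha(1-\gamma)$ up to logarithmic factors. Several questions remain. We do not know whether a polynomial-time update achieves this spacing for log-linear policies, or whether the factor $K$ in $K/\varepsilon_0$ is necessary. The powers of the horizon in Proposition 4.3 are not optimized. It would also be useful to test stability from data, so that a curriculum could be repaired during training.

## Appendix A Key Lemmas

Write $\mathrm{Hel}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use the standard inequalities $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$.

### A.1 From Values to Policies

**Lemma A.1.** *If $\operatorname{gap}_k(\pi)\le\varepsilon'$, then $\mathbb E_{d^\pi}h_\pi^2\le\varepsilon'/(2\alpha H)$ and*
$$\mathbb E_{d_k}h_\pi^2\le\mathbb E_{s\sim d_k}\mathrm{Hel}^2\big(\pi(\cdot|s),\pi_k^\star(\cdot|s)\big)\le4\varepsilon'/\alpha.$$

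*Proof.* The first claim follows from (3) and Pinsker's inequality. For the second, apply data processing in (3) to the last state-action pair and to the last state. This gives
$$\mathrm{Hel}^2(d^\pi\otimes\pi,\,d_k\otimes\pi_k^\star)\le\varepsilon'/\alpha,\qquad \mathrm{Hel}^2(d^\pi\otimes\pi,\,d_k\otimes\pi)=\mathrm{Hel}^2(d^\pi,d_k)\le\varepsilon'/\alpha.$$
The triangle inequality for $\mathrm{Hel}$ finishes the proof. ∎

### A.2 Optimal Episodes of Adjacent Tasks

The quadratic potential below is an exponential form of the total-variance argument of Azar et al. (2013).

**Lemma A.2.** *If $\|r_k-r_j\|_\infty\le\alpha/(4T)$, then $\mathbb P^{\pi_k^\star}\big(\pi_k^\star(z)>e\,\pi_j^\star(z)\big)\le3e^{-T/H}$.*

*Proof.* Put $v=H/(4T)\le1/20$ and define
$$U=\frac{V_k^\star-V_j^\star}{\alpha v},\qquad q=\frac{Q_k^\star-Q_j^\star}{\alpha v},\qquad x(s,a)=q(s,a)-U(s).$$
By (1) and (2),
$$|U|\le1,\qquad|q|\le1,\qquad|q-\gamma PU|\le1/H,\qquad\log(\pi_k^\star/\pi_j^\star)=vx.$$

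Fix $s$, and let $\mathbb E_a$ average over $a\sim\pi_k^\star(\cdot|s)$. We have $\mathbb E_ae^{-vx}=1$. Jensen's inequality and the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$ give
$$0\le\mathbb E_ax\le v\,\mathbb E_ax^2.$$

Let $F(y)=e^{y/4}\big(3-(U(s)+y)^2\big)$, so that $F'(0)\le3$. For $y$ between $0$ and $x$ we have $|U(s)+y|\le1$ and $|y|\le2$. Hence
$$F''(y)\le e^{y/4}\big(\tfrac3{16}+1-2\big)\le-0.4.$$
Taylor's theorem now gives
$$\mathbb E_a\big[e^{x/4}(3-q^2)\big]=\mathbb E_aF(x)\le F(0)+(3v-0.2)\,\mathbb E_ax^2\le3-U(s)^2.\tag{6}$$
Also $\gamma P(U^2)\ge(\gamma PU)^2\ge q^2-2/H$, so
$$\gamma P(3-U^2)+(1-\gamma)=3-2/H-\gamma P(U^2)\le3-q^2.\tag{7}$$

Let $\Phi_t=3-U(s_t)^2$ for $t<\tau$ and $\Phi_t=1$ for $t\ge\tau$. By (6) and (7),
$$\Phi_t\exp\Big(\tfrac14\sum_{i<\min(t,\tau)}x(s_i,a_i)\Big)$$
is a nonnegative supermartingale that starts at or below $3$. Fatou's lemma gives $\mathbb E\exp(\frac14\sum_{i<\tau}x(s_i,a_i))\le3$. The event in the lemma is $\sum_{i<\tau}x(s_i,a_i)>1/v$. By Markov's inequality its probability is at most $3e^{-1/(4v)}=3e^{-T/H}$. ∎

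### A.3 The Clipped Score

Fix task $k$ and a policy $b\ge1/(AT)$. Let $J(\pi)=\mathbb E^b\ell_\pi$, and let $\widehat J(\pi)$ be the average of $\ell_\pi$ over $n$ independent episodes of $b$.

**Lemma A.3 (Bias).** *For every $\pi$,*
$$0\le V_k^\pi+\alpha-J(\pi)\le M\,\mathbb P^\pi(W_\pi>N,\ \tau\le T)+3Me^{-T/H}.$$

*Proof.* Changing measure gives $\mathbb E^b\varphi(W_\pi)=V_k^\pi+\alpha$. The interval $[0,1/b(z)]$ contains $W_\pi$. On it, $\varphi'(w)=Y-\alpha\log w\ge0$, and $\varphi(0)=0$. Thus $0\le\ell_\pi\le\varphi(W_\pi)$, which proves the lower bound. It also shows that the bias is at most
$$\mathbb E^\pi\big[(Y+\alpha-\alpha\log W_\pi)\,\mathbf 1\{W_\pi>N\text{ or }\tau>T\}\big].$$

If $\tau\le T$ and $W_\pi>N$, the integrand is at most $Y\le M$. For the event $\tau>T$, note that $Y-\alpha\log W_\pi=\sum_{t<\tau}(R_t-\alpha\log\pi(a_t|s_t))$. Given $\tau$, this has mean at most $\tau(1+\alpha\log A)$. That event therefore contributes at most $\gamma^T\big((T+H)(1+\alpha\log A)+\alpha\big)\le3Me^{-T/H}$. ∎

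**Lemma A.4 (Deviation).** *With probability at least $1-\delta/K'$, all $\pi\in\Pi_k$ satisfy*
$$\big|(\widehat J-J)(\pi)-(\widehat J-J)(\pi_k^\star)\big|\le\tfrac12\operatorname{gap}_k(\pi)+e_n,\qquad e_n=\frac{CNM^2\iota}{\alpha n}.$$

*Proof.* On $\{\tau\le T\}$, for $u^2\le\min\{N,1/b(z)\}$,
$$0\le\frac{d}{du}\varphi(u^2)=2u(Y-2\alpha\log u)\le2\sqrt NM+4\alpha/e\le3\sqrt NM.$$
So $\ell_\pi$ lies in $[0,3NM]$ and is a $3\sqrt NM$-Lipschitz function of $\sqrt{\min\{W_\pi,N\}}$. For $X_\pi=\ell_\pi-\ell_{\pi_k^\star}$, (3) then gives
$$\mathbb E^bX_\pi^2\le9NM^2\,\mathrm{Hel}^2(\mathbb P^\pi,\mathbb P^{\pi_k^\star})\le9NM^2\operatorname{gap}_k(\pi)/\alpha.\tag{8}$$

If $\|\log\pi-\log\pi'\|_\infty\le1/(nT)$, the two weights are within a factor $e^{1/n}$ on $\{\tau\le T\}$. Hence $|\ell_\pi-\ell_{\pi'}|\le3NM/n$ everywhere. Apply Bernstein's inequality on a cover at this scale and extend to $\Pi_k$. With the stated probability, the left side of the lemma is at most
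$$C\Big(\sqrt{\mathbb E^bX_\pi^2\cdot\iota/n}+NM\iota/n\Big)\quad\text{for all }\pi\in\Pi_k.$$
Conclude with (8), the AM–GM inequality and $M\ge\alpha$. ∎

## Appendix B Complexity of REROLL

### B.1 Proof of Theorem 4.1

Let $\xi=\varepsilon'/(200M)$. By (4), $e^{-T/H}\le\xi$.

**Coverage of the new optimal policy.** At a state that is not a fault of $\pi$ for task $j$,
$$\pi_j^\star\le\pi+\eta\le\frac{b}{1-1/T}+\frac bT\le(1+3/T)\,b.$$
At a fault, $\pi_j^\star\le AT\,b$. So if $\tau\le T$ and the episode makes at most $m$ visits to faults, then $\pi_j^\star(z)\le e^3(AT)^mb(z)$. If also $\pi_k^\star(z)\le e\,\pi_j^\star(z)$, then $W_{\pi_k^\star}\le e^4(AT)^m\le N/4$.

By Lemma A.2, the inequality $\pi_k^\star(z)\le e\,\pi_j^\star(z)$ fails with $\mathbb P^{\pi_k^\star}$-probability at most $3\xi$. Where it holds, change measure to $\mathbb P^{\pi_j^\star}$ and use (ii) for task $j$. This gives
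$$\mathbb P^{\pi_k^\star}\big(W_{\pi_k^\star}>N/4,\ \tau\le T\big)\le(3+e)\xi.\tag{9}$$

**Coverage of a comparator.** By (i), some $\pi^\circ\in\Pi_k$ has gap at most $\alpha\xi$. On the event $E=\{\pi^\circ(z)>4\pi_k^\star(z)\}$ we have $\pi^\circ(z)\le4\big(\sqrt{\pi^\circ(z)}-\sqrt{\pi_k^\star(z)}\big)^2$. Hence (3) gives
$$\mathbb P^{\pi^\circ}(E)\le4\,\mathrm{Hel}^2(\mathbb P^{\pi^\circ},\mathbb P^{\pi_k^\star})\le4\xi.$$
Outside $E$, change measure and use (9). Together,
$$\mathbb P^{\pi^\circ}(W_{\pi^\circ}>N,\ \tau\le T)\le4\xi+4(3+e)\xi\le27\xi.$$
Lemma A.3 now gives $J(\pi^\circ)\ge V_k^{\pi^\circ}+\alpha-30M\xi$.

**The update.** Let $\hat\pi$ be the output. Lemma A.3 gives $J(\hat\pi)\le V_k^{\hat\pi}+\alpha$. Since $\widehat J(\hat\pi)\ge\widehat J(\pi^\circ)$, on the event of Lemma A.4,
$$\operatorname{gap}_k(\hat\pi)-\alpha\xi-30M\xi\le J(\pi^\circ)-J(\hat\pi)\le\tfrac12\operatorname{gap}_k(\hat\pi)+\tfrac12\alpha\xi+2e_n.$$
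Therefore $\operatorname{gap}_k(\hat\pi)\le62M\xi+4e_n=0.31\varepsilon'+4e_n$. A large enough constant in (5) ensures $e_n\le\varepsilon'/25$, so the gap is at most $\varepsilon'/2$. ∎

### B.2 Proof of Theorem 4.2

Each update uses fresh episodes, so Theorem 4.1 applies conditionally on the past. By induction, step 2 produces an $\varepsilon_0/2$-optimal policy for each task $k\ge1$. In step 3, the update at level $\varepsilon'$ receives an $\varepsilon'$-optimal policy and returns an $\varepsilon'/2$-optimal one. The output is thus $\varepsilon$-optimal.

There are at most $K'$ updates, so the failure probability is at most $\delta$. Step 2 uses $Kn(\varepsilon_0)$ episodes. The batches of step 3 grow geometrically and sum to $\widetilde O(NM^2D/(\alpha\varepsilon))$. ∎

### B.3 Proof of Proposition 4.3

Let $\pi\in\Pi_k$ be $\varepsilon'$-optimal, with set of faults $\mathcal B$.

(a) Since $d^\pi\ge\rho/H$, Lemma A.1 gives $h_\pi(s)^2\le\kappa\varepsilon'/(2\alpha)\le\eta^2$ for every $s$. So $\mathcal B$ is empty.

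(b) Write $\pi_k^\star=\pi_\theta$ and $\pi=\pi_{\theta+uv}$, with $\|v\|_2=1$ and $u\ge0$. Define
$$\psi_s(u)=\log\mathbb E_{a\sim\pi_k^\star}e^{u\langle v,\phi(s,a)\rangle},\qquad\chi_s(u)=\tfrac12\psi_s(u)-\psi_s(u/2).$$
The squared Hellinger distance at $s$ is $2(1-e^{-\chi_s(u)})$. By convexity of $\psi_s$, the function $\chi_s$ is nondecreasing.

The second derivative $\psi_s''$ is a variance under a tilted law. On $[0,1]$ the tilted density is at least $e^{-2}$, so $e^{-2}\psi_s''(0)\le\psi_s''\le1$ there. Since $\chi_s(u)=u^2\psi_s''(u')/8$ for some $u'\in[0,u]$, the squared distance is at least $c\min\{u,1\}^2\psi_s''(0)$.

Averaging over $d_k$ and using Lemma A.1 gives $\min\{u,1\}^2\le C\kappa\varepsilon'/\alpha$, so $u\le\eta$. The KL divergence at any state is at most $u^2/2$. Pinsker's inequality gives $h_\pi\le u/2$, so $\mathcal B$ is empty.

(c) The expected number of visits to $\mathcal B$ is $Hd_k(\mathcal B)$. By Markov's inequality and Lemma A.1, this is at most $H\kappa(4\varepsilon'/\alpha)^2/\eta^4\le\varepsilon'/(200M)$.

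(d) Given the earlier states, each new state lies in $\mathcal B$ with probability at most $\kappa d_k(\mathcal B)$. The expected number of pairs of visits to $\mathcal B$ is therefore at most $\kappa H^2d_k(\mathcal B)^2$. Since $d_k(\mathcal B)\le4\varepsilon'/(\alpha\eta^2)$, this is at most $\varepsilon'/(200M)$. ∎

### B.4 Proof of Proposition 4.4

A step on task $k$ replaces the logits $\theta$ of $\pi$ by $\widehat Q/\alpha$, where $\widehat Q$ estimates $Q_k^\pi=r_k+\gamma PV_k^\pi$ and $V_k^\pi(s)$ is the return from $s$. Start an episode from $\rho$, take a uniform first action and then follow $\pi$. The quantity
$$R_0+H\,\mathbf 1\{\tau\ge2\}\big(R_{\tau-1}+\alpha\,\mathrm{Entropy}(\pi(\cdot|s_{\tau-1}))\big)$$
is unbiased for $Q_k^\pi(s_0,a_0)$ and is bounded by $\widetilde O(H)$. By the Chernoff and Hoeffding bounds, $\widetilde O(SAH^2/(\alpha\sigma)^2)$ episodes give $\|\widehat Q-Q_k^\pi\|_\infty\le\alpha\sigma/2$ with high probability.

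Let $x$ be the maximum over $s$ of the range of $a\mapsto\theta(s,a)-Q_k^\star(s,a)/\alpha$. Hoeffding's lemma bounds the KL divergence at each state by $x^2/8$. We have $0\le Q_k^\star-Q_k^\pi\le\|V_k^\star-V_k^\pi\|_\infty$. Applying (3) from each start state, the value of $x$ after a step is
$$x^+\le\|V_k^\star-V_k^\pi\|_\infty/\alpha+\sigma\le Hx^2/8+\sigma.\tag{10}$$

Take $\sigma=1/(2H)$. Since $\|V_0^\star-V_0^{\pi_0}\|_\infty\le S\operatorname{gap}_0(\pi_0)\le\alpha/(2H)$, one step on task $0$ gives $x\le1/H$. By (2), moving to the next task adds at most $2H\Delta/\alpha\le1/H$ to $x$. One step then restores $x\le1/H$, by (10).

On task $K$, continue with $\sigma=\min\{1/(2H),\sqrt{\varepsilon/(\alpha H)}\}$. Now $x^+\le x/4+\sigma$, so logarithmically many steps give $x\le2\sigma$. The gap is then at most $\alpha Hx^2/8\le\varepsilon$. Summing the batch sizes and taking a union bound finishes the proof. ∎

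## Appendix C Lower Bounds and the Exponential Gain

### C.1 The Tree

Let $H\ge8p$, so that $\gamma^p\ge7/8$. The states are the binary strings of length at most $p$. Episodes start at the empty string, actions append a bit, and leaves are absorbing.

Fix a hidden leaf $y$ with prefixes $y_{1:j}$. A context $\omega\in\mathbb R_{\ge0}^p$ gives reward $\omega_j$ at $y_{1:j}$ for $1\le j<p$, reward $\omega_p/H$ per step at $y$, and zero elsewhere. Let $\pi_{y,\omega}$ be the optimal policy. By (1), it is uniform at leaves and off the path to $y$. On the path, it moves toward $y$ with probability at least $1/2$.

The class for context $\omega$ is $\{\pi_{y',\omega}:y'\in\{0,1\}^p\}$. It has $D=p$ and does not reveal $y$. The first context is $0$, with $\pi_0$ uniform. The target is $8\alpha p\,\mathbf e_p$, where $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis.

Write $\pi[s]$ for the product of the action probabilities on the path to $s$. Bounding the entropy, and comparing with the policy that follows $y$ and then acts uniformly, gives
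$$V^\pi\le\alpha H\log2+\sum_i\gamma^i\omega_i\,\pi[y_{1:i}],\qquad V^{\pi_{y,\omega}}\ge\alpha(H-p)\log2+\sum_i\gamma^i\omega_i.$$
Suppose that $\omega$ is supported on $\{j,\dots,p\}$ and sums to $8\alpha p$. Then
$$\pi[y_{1:j}]\le\tfrac12\quad\Longrightarrow\quad\operatorname{gap}(\pi)\ge\tfrac12\cdot\tfrac78\cdot8\alpha p-\alpha p>\alpha.\tag{11}$$
In particular, $\pi_{y',\omega}$ is $\alpha$-optimal only if $y'_{1:j}=y_{1:j}$.

**Lemma C.1.** *Suppose that all available contexts are multiples of $\mathbf e_p$ and that $y$ is uniformly random. An algorithm using $n$ episodes finds an $\alpha$-optimal policy for the target with probability at most $(n+1)2^{-p}$.*

*Proof.* Fix all randomness other than $y$, and run the algorithm on the tree with zero rewards. It visits at most $n$ leaves, and its output has $\pi[s]>1/2$ for at most one leaf $s$. If $y$ is none of these leaves, the run on instance $y$ is identical, and the output fails by (11). ∎

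### C.2 Proof of Theorem 4.5

(a) Use only the first context and the target, so that $\Delta=8\alpha p/H$. In each class the only $\alpha$-optimal policy is the optimal one, by (11) for the target and trivially for context $0$. Both tasks are therefore stable. Lemma C.1 gives the bound.

(b) Take $H=1/\alpha=8p$, $T=Cp^2$ and $\varepsilon=\varepsilon_0=\alpha\eta^22^{-p}/(8H)$. Then (4) holds for a large integer $C$. Use the contexts $(k/K)\mathbf e_p$, with any $K\ge4T/\alpha$.

An $\varepsilon_0$-optimal policy $\pi=\pi_{y',\omega}$ differs from $\pi_{y,\omega}$ only on the paths to $y$ and $y'$. States on the first path have $d_k\ge2^{-p}/(2H)$. States on the second have $d^\pi\ge2^{-p}/(2H)$. The two bounds of Lemma A.1 give $h_\pi\le\eta$ on both paths, so every task is $\varepsilon_0$-stable. Lemma C.1 again gives the bound.

(c) We use Assouad's argument, with two identical tasks. Put $x=8\sqrt{\varepsilon/\alpha}$ and $\beta=\alpha x/(\gamma H)$. For small $\varepsilon$ we have $x\le\eta$ and $\beta\le1/4$.

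Let $\rho$ be uniform on $D$ start states, and let $\sigma\in\{\pm1\}^D$. From start state $i$, action $a\in\{0,1\}$ leads with probability $1/2+a\sigma_i\beta$ to an absorbing state with reward $1$. Otherwise it leads to an absorbing state with reward $0$. The optimal policy has $\pi_\sigma(1|i)=1/(1+e^{-\sigma_ix})$.

Take the class $\{\pi_{\sigma'}\}_{\sigma'}$, with any fixed member as $\pi_0$. Every member has gap at most $\alpha(2x)^2/8=32\varepsilon$ and has no faults. So both assumptions hold.

Flipping $\sigma_i$ changes the law of $n$ episodes by KL divergence at most $Cn\beta^2/D$. If $n\le cD/\beta^2$, the total variation distance is at most $1/3$. Guess $\sigma_i$ by the sign of $\pi(1|i)-1/2$, where $\pi$ is the output. For uniform $\sigma$, each guess is wrong with probability at least $1/3$. Hence, with probability at least $1/5$, at least $D/6$ guesses are wrong.

A wrong guess forces $\mathrm{KL}\ge\frac12\tanh^2(x/2)\ge x^2/10$ at state $i$. By (3), the gap is then at least $\alpha x^2/60>\varepsilon$. Finally, $D/\beta^2=\gamma^2H^2D/(64\alpha\varepsilon)$. ∎

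### C.3 Proof of Theorem 4.6

Take the tree with $H=1/\alpha=8p$, so that the target is $\mathbf e_p$. The lower bound is Lemma C.1.

For the upper bound, set $T=Cp^2$, $m=0$ and $\varepsilon=\varepsilon_0=\alpha\eta^2/(16H)$, so that (4) holds. Divide the polygonal path
$$\mathbf e_0:=0\to\mathbf e_1\to\dots\to\mathbf e_p$$
into $K=O(p^4)$ steps of supremum norm at most $\alpha/(4T)$.

Consider a context $\omega$ between $\mathbf e_j$ and $\mathbf e_{j+1}$. Every $\alpha$-optimal policy has $\pi[y_{1:j}]>1/2$. This is trivial for $j=0$ and follows from (11) otherwise. Consequently $d_k(y_{1:j})\ge1/(4H)$, and any $\varepsilon_0$-optimal member $\pi=\pi_{y',\omega}$ has $y'_{1:j}=y_{1:j}$.

There is no reward below depth $j+1$. So the instances $y$ and $y'$ either coincide or differ by exchanging the two subtrees of $y_{1:j}$, within which both optimal policies are uniform. The two policies thus differ only at $y_{1:j}$. There, Lemma A.1 gives $h_\pi^2\le16H\varepsilon_0/\alpha=\eta^2$.

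Every task is therefore $\varepsilon_0$-stable. All parameters in Theorem 4.2 are polynomial in $p$, which completes the proof. ∎
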